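# Episodes versus Transitions: Sharp Limits for Off-Policy Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch reinforcement learning data arrive as episodes, but fitted Q-evaluation (FQE) and many other off-policy estimators read only the unordered collection of transitions. We determine how much this loses when the behavior policy is unknown and may have memory. Split $K$ independent episodes into $B$ equal groups and shuffle the transitions within each group. With $d$ features, policy completeness and a horizon of order at least $\log K$, the minimax error for estimating a policy value from the resulting buffers is

$$K^{-1/2}+(d/K)^B,$$

up to factors polynomial in the horizon, the coverage constant and $\log K$. The lower bound already holds for tabular problems with three states. Consequently, bootstrapping by transitions is consistent up to $d\approx\sqrt K$. Beyond that point, no method based on transitions gives valid confidence intervals of the usual length, although episodes support such intervals for nearly linear $d$. Cross-fitting with $B$ equal folds can move the threshold only as far as $K^{1-1/(2B)}$. The lower bounds come from an exact differential identity for branching processes.

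## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from episodes generated by another policy. The episodes are often stored in a replay buffer, an unordered collection of tuples $(s,a,r,s')$. In a time-homogeneous Markov decision process (MDP) this looks harmless, because the likelihood of the transition kernel depends on the data only through the buffer.

Hao et al. (2021) questioned this practice for statistical inference. They proved that bootstrapping FQE by episodes is consistent in fixed dimension. They also argued, from experiments and from the dependence within an episode, that resampling individual transitions is inconsistent. Their argument concerns one resampling scheme, but it raises a more basic question: *do episodes carry information about the policy value that no analysis of the transitions can recover?*

We show that they do, and we determine when it matters.

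- **A lower bound for every method.** Any procedure that reads $B$ separately shuffled buffers has worst-case error of order at least $H(d/K)^B$ once the horizon $H$ is of order $\log K$ or larger (Theorem 4.1). The standard error on the same instances is of order $H/\sqrt K$. Storing multi-step segments does not help.
- **A first-order loss for long episodes.** For a single long trajectory, shuffling inflates the attainable error by a factor of order $\sqrt{d/\log d}$, however long the trajectory is (Theorem 4.4).
- **Consistency of bootstrapping by transitions.** Resampling transitions is consistent when $d$ is sufficiently small compared with $\sqrt K$ (Theorem 5.1). This includes the fixed-dimensional setting of Hao et al.
- **A sharp hierarchy.** A jackknife of FQE matches the lower bound for every $B$ (Theorem 5.2). The threshold for root-$K$ inference is therefore $d=K^{1-1/(2B)}$ (Corollary 5.3). Surprisingly, a $1:2$ split of the episodes is polynomially more informative than an even split (Corollary 5.4).

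**Related Work.** Kostrikov and Nachum (2020) bootstrap i.i.d. transitions. Zhang et al. (2022) extend the episodic bootstrap to differentiable function classes, and Su et al. (2026) and W. Wang et al. (2026) study model-based bootstraps. Error bounds for FQE and related estimators typically have a dimension-free leading term and a dimension-dependent remainder (Duan and Wang, 2020; J. Wang et al., 2024; Amortila et al., 2026). We show that a remainder of order $d/K$ is forced by the data format. Jia et al. (2024) and Tkachuk et al. (2024) study the value of trajectories under realizability assumptions, whereas our separation needs no function approximation.

Adaptive sampling is known to bias sample means (Shin et al., 2019) and least squares (Lattimore, 2023). Our lower bounds rule out every correction that ignores order, on instances where order removes the difficulty. The closest conceptual precedent is Robins and Ritov (1997), who show that methods obeying the likelihood principle can lose to methods that use known propensities. Here neither side knows the propensities.

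The lower bounds use two priors with matching data distributions (Lepski et al., 1999; Wu and Yang, 2016). The exponent $B$ is reminiscent of Halmos's (1946) theorem relating the degree of a functional to the number of replicates needed for unbiased estimation. The new ingredient is the identity that produces the priors.

The upper bounds build on classical ideas. Our estimator is a generalized jackknife (Quenouille, 1956; Schucany et al., 1971; Dhaene and Jochmans, 2015). High-dimensional jackknife corrections are studied by Koltchinskii and Li (2023) and Lin et al. (2024). Gonçalves and Kilian (2004) prove that resampling pairs is valid for autoregressions with martingale-difference errors, which is the mechanism behind Theorem 5.1.

## 2 Preliminary

Consider a time-homogeneous MDP with kernel $P$, reward function $r$ taking values in $[0,1]$, known initial distribution $\xi_1$ and horizon $H$. Write $x=(s,a)$ for a state-action pair. For a target policy $\pi$, let $Q_h^\pi$ and $V_h^\pi$ be its value functions, $v_\pi$ its expected total reward, and $\mathcal P^\pi$ its Markov operator on pairs. Let $\mu_1^\pi$ be the law of the first pair under $\pi$.

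**Off-policy evaluation.** The data are $K\ge2$ i.i.d. episodes containing $N=KH$ transitions $z=(x,r,s')$. The behavior policy is unknown, and it may use the history of the current episode. Let $\mu$ be the law of $x$ at a uniformly chosen step. Expectations over $z$ refer to the transition at such a step.

**Fitted Q-evaluation.** Let $\mathcal F$ be the span of features $\phi(x)\in\mathbb R^d$, and put
$$\phi^\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}\phi(s,a),\qquad \Sigma=\mathbb E_\mu[\phi\phi^\top],\qquad \nu_h=\mathbb E^\pi\phi(x_h).$$
Let $\hat\Sigma$ be the empirical version of $\Sigma$. Starting from $\hat w_{H+1}=0$, FQE computes
$$\hat w_h=\hat\Sigma^{-1}\frac1N\sum_{n=1}^N\phi(x_n)\big(r_n+\phi^\pi(s_n')^\top\hat w_{h+1}\big),\qquad \hat v_\pi=\nu_1^\top\hat w_1 .$$
We set $\hat v_\pi=0$ if $\hat\Sigma$ is singular.

**Off-policy inference.** Define
$$\omega_h(x)=\nu_h^\top\Sigma^{-1}\phi(x),\qquad \varepsilon_h(z)=r+V^\pi_{h+1}(s')-Q^\pi_h(x),\qquad \psi(z)=\sum_{h=1}^H\omega_h(x)\varepsilon_h(z).$$
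Then $\sigma^2=\mathbb E\psi(z)^2$ is the asymptotic variance found by Hao et al. Our benchmark is a valid interval whose length is of order $\sigma/\sqrt N$.

**Condition 2.1 (Policy completeness).** $r\in\mathcal F$ and $\mathcal P^\pi\mathcal F\subseteq\mathcal F$.

**Condition 2.2 (Coverage).** The matrix $\Sigma$ is invertible. For some $\kappa\ge1$ we have $\sigma\ge1/\kappa$, and the kernel $\mathsf k(x,\tilde x)=\phi(x)^\top\Sigma^{-1}\phi(\tilde x)$ satisfies
$$\mathsf k(x,x)\le\kappa d,\qquad \int|\mathsf k(x,\tilde x)|\,\varrho(d\tilde x)\le\kappa$$
for all $x$ and all $\varrho\in\{\mu(\mathcal P^\pi)^h,\ \mu_1^\pi(\mathcal P^\pi)^h:0\le h\le H\}$.

In a tabular problem, the two inequalities say that $\mu(x)\ge1/(\kappa d)$ and $\varrho(x)/\mu(x)\le\kappa$. Any fixed model with bounded features, $\Sigma\succ0$ and $\sigma>0$ satisfies Condition 2.2 for some $\kappa$. An *instance* consists of an MDP, features, a target policy and a behavior policy. We write $\mathfrak M(d,H,\kappa)$ for the instances satisfying both conditions.

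**Notation.** The positive constants $c,C$ depend only on the number of buffers $B$. The symbol $\Lambda$ denotes a quantity of the form $C(H\kappa\log K)^C$. All three may change from line to line.

## 3 Inference from Shuffled Buffers

### 3.1 Between transitions and episodes

Assume that $B$ divides $K$, and split the episodes into $B$ groups of equal size, independently of their contents. The *buffer* of a group is the multiset of all segments of at most $\ell$ consecutive transitions in its episodes. It records neither episode labels nor time indices. The default is $\ell=1$.

A *$B$-buffer procedure* is any possibly randomized function of these $B$ buffers. It may also use $\phi$, $\pi$, $r$ and $\xi_1$.

With $B=1$, this class contains FQE, the bootstrap by transitions, and any bootstrap that simulates from a model fitted to the buffer. It also contains Bayesian inference under any prior that makes the MDP independent of the behavior policy. Taking $\ell>1$ allows multi-step returns and block resampling. Taking $B>1$ allows $B$-fold cross-fitting by episodes when transitions are pooled over time, as in double reinforcement learning for time-homogeneous MDPs (Kallus and Uehara, 2022).

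### 3.2 Extrapolated FQE

Let $\hat v^{(j)}$ be the average of the FQE estimates over all unions of $j$ buffers. Define
$$\tilde v_\pi=\sum_{j=1}^B c_j\hat v^{(j)},\qquad c_j=\prod_{1\le i\le B,\ i\ne j}\frac{j}{j-i}.$$
These are the Lagrange weights at zero for the nodes $1,\frac12,\dots,\frac1B$, so
$$\sum_jc_j=1,\qquad \sum_jc_jj^{-i}=0\quad(1\le i<B).\tag{1}$$

To estimate the variance, fit FQE to all the data and set
$$\hat M=\hat\Sigma^{-1}\frac1N\sum_n\phi(x_n)\phi^\pi(s_n')^\top,\qquad \hat\omega_h(x)=\nu_1^\top\hat M^{h-1}\hat\Sigma^{-1}\phi(x).$$
Let $\hat\varepsilon_h$ be the fitted Bellman residual clipped to $[-H,H]$. Put $\hat\psi=\sum_h\hat\omega_h\hat\varepsilon_h$ and $\hat\sigma^2=N^{-1}\sum_n\hat\psi(z_n)^2$.

## 4 Lower Bounds for Inference from Buffers

This section contains the main results. All proofs are in Appendix A.

### 4.1 Many episodes

**Theorem 4.1 (Lower bound for $B$ buffers).** Suppose $d\ge4$, $K\ge Cd$, $H\ge16B\ell$ and $\kappa\ge CH$. For every interval $I$ produced by a $B$-buffer procedure, there is a three-state tabular instance in $\mathfrak M(d,H,\kappa)$ with $\sigma/\sqrt N\le CH/\sqrt K$ on which
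$$\mathbb P\left(v_\pi\in I\ \text{ and }\ |I|\le cH\Big[\frac1{\sqrt K}+K^{-8B\ell/H}\Big(\frac dK\Big)^{B}\Big]\right)\le\frac35 .$$

The factor $K^{-8B\ell/H}$ is bounded below by a constant when $H\ge\ell\log K$. Applying the theorem to an interval centered at a point estimate gives an estimation lower bound of the same order. It also shows that any uniformly valid 90% interval exceeds the displayed length with probability at least $0.3$ on some instance.

The hard behavior policy tends to repeat an action after a success. This correlates each action's visit count with its noise, and it biases the empirical success frequency by order $d/K$. The biases share a sign, so they survive averaging over actions.

The difficulty is to exclude every possible correction, since an estimator that sees many actions can learn the distribution of the counts very accurately. We show that, after Poissonization, the law of the counts in the $B$ buffers is annihilated by a differential operator in the parameters. The success probability is not annihilated. The adjoint operator then yields two priors with different mean values and exactly the same count distribution.

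**Remark 4.2 (The role of memory).** If a tabular behavior policy is stationary and Markov in the recorded state, the buffer is a sufficient statistic by the factorization theorem. Some departure from that case is therefore needed. Features are enough to supply it. Append the agent's memory to the state and let the features ignore it. The behavior policy becomes Markov, and Conditions 2.1 and 2.2 are unchanged. Theorem 4.1 then applies to all procedures that read transitions through $(\phi(s,a),r,\phi^\pi(s'))$, as linear FQE does.

**Remark 4.3 (Side information).** The theorem does not cover procedures that are also given time indices or the behavior policy. Nor does it restrict the bootstrap by episodes, which uses all $K$ episode labels.

### 4.2 Long episodes

One might expect the loss to vanish as the number of transitions grows. It does not when the growth comes from longer episodes.

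**Theorem 4.4 (The cost of shuffling long episodes).** Let $B=\ell=1$ and allow any $K\ge1$. Suppose $d\ge C$ and $\min\{H,N/d\}\ge C\log(dK)$. There is a family of three-state tabular instances in $\mathfrak M(d,H,C)$ with the following properties.

1. An estimator that reads the transitions in order has error at most $CH/\sqrt N$, with probability at least $0.95$, on every member.
2. Every interval $I$ computed from the buffer satisfies, on some member,
$$\mathbb P\left(v_\pi\in I\ \text{ and }\ |I|\le\frac{cH}{\sqrt N}\cdot\frac{\min\{\sqrt d,\ d/\sqrt K\}}{\sqrt{\log(dK)}}\right)\le\frac35 .$$

The estimator in part 1 uses a fixed number of the earliest outcomes of each action, in the spirit of the queue-based evaluator of Mandel et al. (2016).

## 5 Bootstrap Consistency and Matching Upper Bounds

Let $\hat v_\pi^*$ be FQE computed on $N$ transitions drawn with replacement from the data. Write $\mathbb P^*$ for probability conditional on the data.

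**Theorem 5.1 (Consistency of bootstrapping by transitions).** On every instance in $\mathfrak M(d,H,\kappa)$, with probability at least $1-1/K$,
$$\sup_t\Big|\mathbb P^*\big(\sqrt N(\hat v_\pi^*-\hat v_\pi)\le t\big)-\mathbb P\big(\sqrt N(\hat v_\pi-v_\pi)\le t\big)\Big|\le\frac{\Lambda d}{\sqrt K}.$$

In particular, resampling transitions is consistent under the fixed-dimensional assumptions of Hao et al. whenever $\sigma>0$. Dependence within episodes does not affect the limiting variance, because the scores $\psi(z_n)$ are martingale differences. It does affect the bias, and the next theorem removes that bias as far as Theorem 4.1 permits.

**Theorem 5.2 (Extrapolated FQE).** Suppose $K\ge\Lambda d$ and $0<\epsilon<1$. On every instance in $\mathfrak M(d,H,\kappa)$, with probability at least $1-\epsilon-1/K$,
$$\Big|\tilde v_\pi-v_\pi-\frac1N\sum_{n=1}^N\psi(z_n)\Big|\le\Lambda\left[\frac{\sqrt{d/\epsilon}}{K}+\Big(\frac dK\Big)^B\right],\qquad |\hat\sigma^2-\sigma^2|\le\Lambda\sqrt{\frac dK}.$$

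The estimate $\hat\sigma$ needs only one buffer. Thus episode information is needed to center the interval, while transitions suffice to set its width.

Define the *minimax error* as the infimum of the errors that some procedure guarantees with probability at least $2/3$ throughout $\mathfrak M(d,H,\kappa)$.

**Corollary 5.3 (Sharp thresholds).** Fix $B$ and $\gamma\in(0,1)$. Let $K\to\infty$ with $d=K^{\gamma+o(1)}$, $H/\ell\to\infty$ and $CH\le\kappa=K^{o(1)}$.

1. The minimax error from $B$ buffers is $K^{-\min\{1/2,\ B(1-\gamma)\}+o(1)}$. From whole episodes it is $K^{-1/2+o(1)}$.
2. If $\gamma<1-\frac1{2B}$, the interval $\tilde v_\pi\pm z_{1-\delta/2}\,\hat\sigma/\sqrt N$ has coverage tending to $1-\delta$ uniformly, where $z_{1-\delta/2}$ is the normal quantile. Moreover, $\hat\sigma/\sigma\to1$ in probability.
3. If $\gamma>1-\frac1{2B}$, every uniformly valid 90% interval from $B$ buffers has length at least $K^{1/2-B(1-\gamma)-o(1)}\,\sigma/\sqrt N$, with probability at least $0.3$, on some instance.
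4. The bootstrap by transitions is uniformly consistent if $\gamma<1/2$, and it is not if $\gamma>1/2$.

**Corollary 5.4 (Uneven splits).** In the same regime, split the episodes into $b$ buffers in the proportions $1:2:\dots:2^{b-1}$. The minimax error is $K^{-\min\{1/2,\ (2^b-1)(1-\gamma)\}+o(1)}$.

For example, one buffer supports the root-$K$ rate up to $d=K^{1/2}$. Two equal buffers reach $K^{3/4}$, and two buffers in the ratio $1:2$ reach $K^{5/6}$.

## 6 Conclusion

When the behavior policy has memory, episodes become necessary for off-policy inference once $d$ exceeds roughly $\sqrt K$. Below this threshold, resampling transitions works. Above it, no use of a single buffer suffices, and each additional equal buffer gains exactly one power of $d/K$. Our bounds determine the exponents whenever the horizon tends to infinity subpolynomially. We have not determined the optimal polynomial dependence on $H$ and $\kappa$, or the exact exponents at a fixed horizon.

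## A Proofs of Main Theorems

### A.1 Two priors with the same count distribution

Consider one arm whose pulls win independently with probability $\theta\in(0,1)$. An agent keeps a queue of pending pulls and executes them one at a time. After a win it adds $j$ pulls with probability $p_j$, for $j=1,\dots,J$, and otherwise it adds none. After a loss it adds none. We call this process a *cascade*.

Assume $B\le J\le B+1$. Define $\alpha_1,\dots,\alpha_J$ by
$$f(u)=1+\sum_{j=1}^Jp_j\big((1+u)^j-1\big)=1+\sum_{j=1}^J\alpha_ju^j.$$
The map $p\mapsto\alpha$ is linear and invertible. Call $(\theta,\alpha)$ *admissible* if all $p_j>0$, $\sum_jp_j<1$ and $\theta\alpha_1<1$. The last inequality makes the cascade finite almost surely.

For each $j=1,\dots,B$, start an independent $\mathrm{Poisson}(\lambda_j)$ number of cascades with $j$ initial pulls. A *replicate* records the total numbers of wins and losses in all these cascades.

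Write
$$g(u)=f(u)-\theta(1+u)f'(u)=\sum_{j=0}^Jg_ju^j,$$
so that $g_0=1-\theta\alpha_1>0$. Define the first-order operators
$$D_j=\frac{\partial}{\partial\alpha_j}\quad(1\le j\le J),\qquad D_0=\frac1{g_0}\Big[\theta(1-\theta)\frac{\partial}{\partial\theta}-\sum_{j=1}^Jg_jD_j\Big].$$
A dagger denotes the adjoint with respect to Lebesgue measure.

**Lemma A.1 (Exact matching).** Let $n\ge1$, and let $\rho$ be a smooth probability density with compact support in the admissible set. There are priors $\Pi_\pm$ on $(\theta,\alpha,\lambda)$, supported on $\operatorname{supp}\rho\times[n,2n]^B$, under which $B$ conditionally independent replicates have the same joint law. They satisfy
$$\mathbb E_{\Pi_+}\theta-\mathbb E_{\Pi_-}\theta\ \ge\ \frac{c\int\rho\,\theta(1-\theta)/g_0}{n^{B-1}\|D_0^\dagger\rho\|_1+n^B\sum_{j=1}^B\|D_j^\dagger\rho\|_1+n^B\|\rho/g_0\|_1}.$$

*Proof.*

**Step 1: generating functions.** Let $1+u$ be the generating function of a cascade with one initial pull, where $\zeta_1$ marks wins and $\zeta_0$ marks losses. Conditioning on the first pull gives
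$$1+u=\theta\zeta_1f(u)+(1-\theta)\zeta_0.\tag{2}$$
This determines $u$ as a formal power series whose coefficients are polynomials in $(\theta,\alpha)$. All identities below hold coefficientwise.

Put $y=\theta\zeta_1/(1-\theta\zeta_1f'(u))$. Differentiating (2) gives
$$D_ju=yu^j\quad(j\ge1),\qquad \partial_\theta u=(\zeta_1f(u)-\zeta_0)(1+yf'(u)).$$
By (2), $(1-\theta)(\zeta_1f(u)-\zeta_0)=\zeta_1f(u)-(1+u)$. Hence $\theta(1-\theta)\partial_\theta u=yg(u)-\theta(1+u)$, and
$$D_0u=y-\frac{\theta}{g_0}(1+u).\tag{3}$$

Let $\Gamma(u)=\sum_{j=1}^B\lambda_j((1+u)^j-1)$ and $\Phi=e^\Gamma$. Give each replicate its own marking variables, and denote the corresponding series by $u_b$ and $y_b$. The joint generating function of the replicates is
$$\Psi=\prod_{b=1}^B\Phi(u_b)=\exp\Big(\sum_{j=1}^B\lambda_jS_j\Big),\qquad S_j=\sum_{b=1}^B\big((1+u_b)^j-1\big).$$

**Step 2: the identity.** Define polynomials $E_0,\dots,E_B$ in $(u_1,\dots,u_B,\lambda)$ by
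$$\sum_{j=0}^Bt^jE_j\Psi=\prod_{b=1}^B\big[\Phi(u_b)+(t-u_b)\Phi'(u_b)\big].\tag{4}$$
The derivative of the $b$-th factor with respect to $u_b$ is $(t-u_b)\Phi''(u_b)$, which vanishes at $t=u_b$. Therefore
$$\sum_{j=0}^Bu_b^j\,\partial_{u_b}(E_j\Psi)=0\qquad\text{for every }b.$$
By the chain rule and (3), all terms containing $y_b$ cancel from $\sum_jD_j(E_j\Psi)$. What remains is
$$\sum_{j=0}^BD_j(E_j\Psi)+\frac\theta{g_0}R\Psi=0,\tag{5}$$
where $R\Psi=\sum_b(1+u_b)\partial_{u_b}(E_0\Psi)$. Explicitly,
$$R=-\sum_{b=1}^Bu_b(1+u_b)\big(\Gamma''(u_b)+\Gamma'(u_b)^2\big)\prod_{b'\ne b}\big(1-u_{b'}\Gamma'(u_{b'})\big).$$

**Step 3: an operator in the parameters.** The polynomials $E_j$ and $R$ are symmetric in $u_1,\dots,u_B$. By Newton's identities, $S_1,\dots,S_B$ generate all symmetric polynomials in these $B$ variables. Write $E_j$ and $R$ as linear combinations of monomials $\lambda^aS^e$, using multi-index notation. Replace each such monomial by $\lambda^a\partial_\lambda^e$ to obtain operators $\mathsf E_j$ and $\mathsf R$.

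Since $\partial_\lambda^e\Psi=S^e\Psi$, equation (5) becomes
$$L\Psi=0,\qquad L=\sum_{j=0}^BD_j\mathsf E_j+\frac\theta{g_0}\mathsf R.$$
The operator $L$ does not involve the marking variables. It therefore annihilates the probability of every possible outcome of the $B$ replicates.

On functions independent of $\lambda$, the operators $\mathsf E_j$ and $\mathsf R$ act by multiplication by the values of $E_j$ and $R$ at $u=0$. These values are $\binom Bj\Gamma'(0)^j$ and $0$, respectively. Thus
$$L1=0,\qquad L\theta=\theta(1-\theta)/g_0.\tag{6}$$

**Step 4: the priors.** Rescale a fixed smooth density supported in $(1,2)^B$ to a density $\rho_n$ supported in $(n,2n)^B$. Put $\chi=L^\dagger(\rho\otimes\rho_n)$. Integration by parts shows that every outcome probability integrates to zero against $\chi$. By (6),
$$\int\chi=0,\qquad \int\theta\chi=\int\rho\,\theta(1-\theta)/g_0>0.$$
The priors with densities $2\chi_\pm/\|\chi\|_1$ consequently induce the same law on the replicates. Their means differ by $2\int\theta\chi/\|\chi\|_1$.

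It remains to bound $\|\chi\|_1$. By scaling,
$$\|(\lambda^a\partial_\lambda^e)^\dagger\rho_n\|_1\le Cn^{|a|-|e|}.$$
Every monomial of $E_j$ has $|a|\le B$, and every monomial of $R$ has $|a|\le B+1$. The polynomials $E_0-1$ and $R$ vanish at $u=0$, so their monomials have $|e|\ge1$. Hence
$$\|\mathsf E_0^\dagger\rho_n\|_1\le Cn^{B-1},\qquad \|\mathsf E_j^\dagger\rho_n\|_1\le Cn^B,\qquad \|\mathsf R^\dagger\rho_n\|_1\le Cn^B.$$
The triangle inequality gives the stated bound. ∎

### A.2 The hard MDPs

Let $m=d-3$. There are three states, *hub*, *win* and *loss*, and episodes start at the hub. There the agent can idle, remaining at the hub, or pull one of $m$ arms. Arm $i$ leads to *win* with probability $\theta_i\in[1/2,4/5]$ and to *loss* otherwise. Both of these states have one action, which returns to the hub. The reward is one at *win* and zero elsewhere.

The features are the indicators of the $d$ state-action pairs, so Condition 2.1 holds. The target policy pulls a uniformly random arm whenever it is at the hub. Thus
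$$v_\pi=\lfloor H/2\rfloor\bar\theta,\qquad \bar\theta=\frac1m\sum_i\theta_i,\qquad \sigma^2=\lfloor H/2\rfloor^2\sum_i\frac{\theta_i(1-\theta_i)}{m^2\mu_i},\tag{7}$$
where $\mu_i=\mu(\text{hub},i)$. Since $\sum_i\mu_i\le1$, we have $\sigma\ge1$ for $H\ge16$.

Apart from $\mu$ itself, each measure $\varrho$ in Condition 2.2 gives each arm mass at most $1/m$. Suppose that $\mu_i\ge\beta/m$ for every arm and that idling has mass at least $\beta$. Then *win* and *loss* each have mass at least $\beta/5$, and Condition 2.2 holds with $\kappa=5/\beta$.

### A.3 Proof of Theorem 4.1: Lower bound for $B$ buffers

Set
$$L_0=\Big\lfloor\frac{H-\ell}{\ell+2}\Big\rfloor,\qquad \tau=\frac{(100K)^{-2B/L_0}}{B4^B},\qquad n=\frac K{200B^3m}.$$
The assumptions give $L_0\ge H/(4\ell)\ge4B$ and $n\ge1$. In particular, $\tau\ge cK^{-8B\ell/H}$.

**Priors.** Apply Lemma A.1 with $J=B$. Take $\rho$ to be a fixed smooth bump rescaled to the box
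$$\theta\in\Big[\frac12,\frac12+\frac1{4n}\Big],\qquad p_j\in[\tau/2,\tau].$$
On this box, $\alpha_1\le1/4$ and $g_0\ge3/4$. Hence
$$\|D_0^\dagger\rho\|_1\le C(n+1/\tau),\qquad \|D_j^\dagger\rho\|_1\le C/\tau\quad(j\ge1).$$
The resulting priors have mean difference
$$\Delta\ge c\tau n^{-B}\ge cK^{-8B\ell/H}(d/K)^B.\tag{8}$$
Draw the parameters of the $m$ arms independently, either all from $\Pi_+$ or all from $\Pi_-$.

**Behavior policy.** At the start of an episode, choose a pair $(i,j)$ with probability $B\lambda_{ij}/K$. These probabilities sum to at most $1/(100B)$. With the remaining probability, idle throughout.

If $(i,j)$ is chosen, idle for $\ell$ steps and then run a cascade on arm $i$ with $j$ initial pulls. Each pull takes two steps and is followed by $\ell$ idle steps. Stop when the queue empties or after $L_0$ pulls, and idle thereafter.

The episodes are i.i.d. Moreover, $\mu_i\ge Bn/(KH)\ge c/(mH)$, and idling has mass at least $0.99$. By Section A.2, every such instance belongs to $\mathfrak M(d,H,CH)$, and (7) gives $\sigma^2\le CH^3$.

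A segment of length at most $\ell$ meets at most one pull. The segments meeting a given pull are determined by its arm and outcome, and all other segments consist of idling. Each buffer is therefore a fixed function of its win and loss counts.

**Comparison with replicates.** A cascade can require more than $L_0$ pulls only if at least $L_0/(2B)$ of its first $L_0$ pulls add to the queue. This has probability at most
$$2^{L_0}(B\tau)^{L_0/(2B)}=\frac1{100K}.$$
Removing the truncation thus changes the law of the counts by at most $0.01$ in total variation.

In each group, the number of episodes containing a cascade is binomial with success probability at most $1/(100B)$. Replacing these $B$ numbers by Poisson variables with the same means costs at most another $0.01$, by Lemma B.2. After this replacement, the arms are independent, and the counts of each arm form $B$ replicates. By Lemma A.1, the two prior mixtures of the actual buffers are within total variation $0.04$.

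**Separation.** Under either prior,
$$\operatorname{Var}(\bar\theta)\le\frac1{n^2m}\le\frac{200B^3}K.$$
Suppose $\Delta\ge C_1/\sqrt K$ for a sufficiently large constant $C_1$. Chebyshev's inequality puts $\bar\theta$ within $\Delta/4$ of its mean with probability at least $0.99$. Lemma B.1, (7) and (8) then prove the theorem.

If $\Delta<C_1/\sqrt K$, it suffices by (8) to prove a lower bound of order $H/\sqrt K$. Fix one of the behavior policies above, and compare $\theta_i\equiv1/2$ with $\theta_i\equiv1/2+c_0/\sqrt K$. The expected number of pulls per episode is at most one. By the chain rule, the Kullback–Leibler divergence between the complete datasets is at most $Cc_0^2$. For small $c_0$, Pinsker's inequality and Lemma B.1 finish the proof. ∎

### A.4 Proof of Theorem 4.4: Long episodes

We use cascades close to criticality. For a large constant $C_0$, set
$$L_0=\lfloor H/2\rfloor,\qquad n=\frac{KL_0}{16m},\qquad \eta^2=C_0\log(dK)\max\Big\{\frac1{L_0},\frac1n\Big\},\qquad \bar\lambda=n\eta.$$
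The assumptions ensure $\eta\le0.01$. Also $\bar\lambda\ge1/\eta$.

**Priors.** Apply Lemma A.1 with $B=1$, $J=2$ and $\bar\lambda$ in place of $n$. Rescale a fixed bump to
$$\theta\in\Big[\frac34,\frac34+\frac1{\bar\lambda}\Big],\qquad \alpha_1\in\Big[\frac43-5\eta,\frac43-4\eta\Big],\qquad \alpha_2\in\Big[\frac12,\frac35\Big].$$
Since $p_2=\alpha_2$ and $p_1=\alpha_1-2\alpha_2$, this box is admissible. On it, $\eta\le g_0\le4\eta$.

The numerator in Lemma A.1 is at least $c/\eta$. The denominator is at most $C(\bar\lambda/\eta+\eta^{-2})\le C\bar\lambda/\eta$. Hence
$$\Delta\ge\frac c{\bar\lambda}\ge\frac{c\min\{\sqrt d,\ d/\sqrt K\}}{\sqrt{N\log(dK)}}.$$

**Behavior policy.** In each episode, queue an independent $\mathrm{Poisson}(\lambda_i/K)$ number of pulls of each arm $i$. Run the cascades without idling until the queue empties or $L_0$ pulls have been made, and idle thereafter. The family in the theorem consists of these instances, with every arm's parameters in the box above and $\lambda_i\in[\bar\lambda,2\bar\lambda]$.

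The initial queue length is Poisson with mean at most $L_0\eta/8$. It exceeds $L_0\eta/2$ with probability at most $e^{-cL_0\eta}$. Each pull changes the queue length by $-1$, $0$ or $1$, with conditional mean at most $-\eta$. The Azuma–Hoeffding inequality therefore bounds the probability of any truncation by $2Ke^{-cL_0\eta^2}\le0.01$.

**Part 2.** Without truncation, the arms give independent replicates. The two mixtures of the buffer are therefore within total variation $0.02$. Also $\operatorname{Var}(\bar\theta)\le1/(\bar\lambda^2m)\le C\Delta^2/m$. For large $d$, Chebyshev's inequality and Lemma B.1 prove part 2.

**Part 1 and coverage.** Without truncation, the total number of pulls of arm $i$ has the law of the time at which a random walk hits zero. The walk starts from $\mathrm{Poisson}(\lambda_i)$ and has bounded increments of mean at least $-4\eta$. Its starting point is at least $n\eta/2$ except with probability $e^{-cn\eta}$. From there, hitting zero within $n_0=\lfloor n/16\rfloor$ steps requires a deviation of at least $n\eta/4$. By the maximal Hoeffding inequality, this has probability at most $e^{-cn\eta^2}$.

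A union bound shows that every arm is pulled at least $n_0$ times in the actual data, with probability at least $0.98$. Thus $\mu_i\ge c/m$. The expected total number of pulls is at most $\sum_i\lambda_i/\eta\le KL_0/8$, so idling has mass at least $7/8$. Section A.2 gives $\kappa\le C$.

Finally, generate an i.i.d. sequence of outcomes for each arm in advance, and reveal it as the arm is pulled. Estimate $v_\pi$ by $\lfloor H/2\rfloor$ times the average of the first $n_0$ outcomes of all arms, returning zero if any are unavailable. These $mn_0\ge cN$ outcomes are independent, and their average has mean $\bar\theta$. Chebyshev's inequality proves part 1. ∎

### A.5 An expansion of FQE

FQE is invariant under invertible linear changes of the features, so assume $\Sigma=I$. For a transition $z$, abbreviate $\phi=\phi(x)$ and $\phi'=\phi^\pi(s')$. Put $M=\mathbb E[\phi\phi'^\top]$. Completeness gives $\mathcal P^\pi(\phi^\top w)=\phi^\top Mw$ for every $w$, and $Q_h^\pi=\phi^\top w_h$ for some $w_h$.

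Let $T$ be the $H\times H$ matrix with ones in positions $(h,h+1)$ and zeros elsewhere. Define
$$A=I-T\otimes M,\qquad U(z)=I_H\otimes\phi,\qquad W(z)^\top=(I_H\otimes\phi^\top-T\otimes\phi'^\top)A^{-1}.$$
Stack the $\nu_h$, $w_h$, $\hat w_h$ and $\varepsilon_h$ into vectors $\nu$, $w$, $\hat w$ and $\varepsilon$. Set
$$X(z)=I-U(z)W(z)^\top,\qquad e(z)=U(z)\varepsilon(z).$$
Both have mean zero, and $\psi=\nu^\top e$.

Let a bar denote an average over any multiset of transitions. The normal equations of FQE on that multiset are $(I-\bar X)A(\hat w-w)=\bar e$. The diagonal blocks of $I-\bar X$ equal $\hat\Sigma$. Since $A^{-1}=\sum_{j<H}T^j\otimes M^j$ and $\nu_h^\top=\nu_1^\top M^{h-1}$, we obtain
$$\hat v_\pi-v_\pi=\nu^\top(I-\bar X)^{-1}\bar e\qquad\text{whenever }\|\bar X\|<1.\tag{9}$$

**Bounds from coverage.** Every $F\in\mathcal F$ satisfies $F(x)=\int\mathsf k(x,\tilde x)F(\tilde x)\mu(d\tilde x)$. Cauchy–Schwarz and Condition 2.2 then give $\|F\|_{L^2(\varrho)}\le\kappa\|F\|_{L^2(\mu)}$ for each $\varrho$ in that condition.

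The vectors $\phi^\top M^j$ and $\phi'^\top M^j$ are conditional expectations of the feature of a later pair under $\pi$. When $z$ is random, these later pairs have laws $\mu(\mathcal P^\pi)^j$ and $\mu(\mathcal P^\pi)^{j+1}$. Also $|\omega_h|\le\kappa$ and $|\varepsilon_h|\le H$. Jensen's inequality therefore yields
$$\|U\|^2,\ \|W\|^2\le\Lambda d,\qquad \|\mathbb EUU^\top\|,\ \|\mathbb EWW^\top\|,\ \|\nu\|,\ \|\nu^\top U\|,\ \|\varepsilon\|\le\Lambda.\tag{10}$$
For $G(z,\tilde z)=\|W(z)^\top U(\tilde z)\|$, the same observations give
$$G\le\Lambda d,\qquad \sup_z\mathbb E_{\tilde z}G\le\Lambda,\qquad \sup_{\tilde z}\mathbb E_zG\le\Lambda.\tag{11}$$

By (10), the episode averages of $X$, $e$, $UU^\top$ and $WW^\top$ have norms and matrix second moments at most $\Lambda d$. Assume $K\ge\Lambda d$. Lemma B.3 shows that, with probability at least $1-1/(2K)$, every union of buffers satisfies
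$$\|\bar X\|,\ \|\bar e\|\le\Lambda\sqrt{d/K}\le\tfrac12,\qquad \|\overline{UU^\top}\|,\ \|\overline{WW^\top}\|\le\Lambda.\tag{12}$$

**Lemma A.2 (Polynomial terms).** Fix $p\ge2$, and let $Z_p=\nu^\top\bar X^{p-1}\bar e$ be computed from $n\ge d$ episodes. There are coefficients $b_{p,i}$, independent of $n$, such that
$$\mathbb EZ_p=\sum_{i=1}^{p-1}\frac{b_{p,i}}{n^i},\qquad |b_{p,i}|\le\Lambda d^i,\qquad \operatorname{Var}(Z_p)\le\frac{\Lambda d}{n^2}.$$
Here the constants in $\Lambda$ depend on $p$.

*Proof.* Let $X_k$ and $e_k$ be the averages over episode $k$. For a tuple $\mathbf i\in[n]^p$, put
$$F_{\mathbf i}=\nu^\top X_{i_1}\cdots X_{i_{p-1}}e_{i_p},$$
so that $Z_p=n^{-p}\sum_{\mathbf i}F_{\mathbf i}$.

For two episodes, let $\bar G$ be the maximum of $G$ over pairs of their transitions, in either order. By (11), $\bar G\le\Lambda d$, and its expectation in either argument is at most $\Lambda$.

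Place independent episodes on the vertices of a multigraph with at most $2p$ edges, allowing loops. Bound the edges outside a spanning forest by $\Lambda d$, and then integrate out leaves. This gives
$$\mathbb E\prod_{\text{edges}}\bar G\le\Lambda d^{\,\#\text{edges}-\#\text{vertices}+\#\text{components}}.\tag{13}$$

Expand each $X_k$ as the identity minus the episode average of $UW^\top$. By (10), $|F_{\mathbf i}|$ is at most $\Lambda$ times a sum over the subsequences of $\mathbf i$ that retain its last entry. Each summand is the product of $\bar G$ over consecutive entries of the subsequence.

Define the *excess* of a sequence as its length minus its number of distinct entries. Deleting entries cannot increase the excess. If $\mathbf i$ has $q$ distinct entries, (13) therefore gives
$$\mathbb E|F_{\mathbf i}|\le\Lambda d^{p-q}.\tag{14}$$

The expectation of $F_{\mathbf i}$ vanishes if some index appears exactly once, so only $q\le p/2$ contributes. Each equality pattern with $q$ distinct entries has weight $n^{-p}n(n-1)\cdots(n-q+1)$. This is a polynomial in $1/n$ with powers between $p-q$ and $p-1$. Together with (14), this proves the assertion about the mean.

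For the variance, only tuples $\mathbf i,\mathbf j$ sharing an index contribute. Suppose they have $q_1$ and $q_2$ distinct entries separately and $q$ together, so that $q_1+q_2\ge q+1$. Consider one subsequence of each.

- If their graphs meet, the exponent in (13) is the excess of the concatenation minus one. This is at most $2p-q-1$.
- If their graphs are disjoint, the exponent is at most $(p-q_1)+(p-q_2)\le2p-q-1$.

Using (14) for the product of the means as well, we get
$$|\operatorname{Cov}(F_{\mathbf i},F_{\mathbf j})|\le\Lambda d^{2p-q-1}.$$
The covariance vanishes if an index occurs exactly once among the $2p$ positions. Hence
$$\operatorname{Var}(Z_p)\le\Lambda\sum_{q\le p}n^{q-2p}d^{2p-q-1}\le\frac\Lambda n\Big(\frac dn\Big)^{p-1}\le\frac{\Lambda d}{n^2}.\qquad\blacksquare$$

**The linear term.** Within an episode, the scores $\psi$ are martingale differences bounded by $\kappa H^2$. Their full-sample average thus has variance $\sigma^2/N$. Apply the Berry–Esseen theorem to the episode averages and use $\sigma\ge1/\kappa$ to obtain
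$$\sup_t\big|\mathbb P(\sqrt N\,\bar\psi\le t)-\mathbb P(\mathcal N(0,\sigma^2)\le t)\big|\le\Lambda/\sqrt K.\tag{15}$$
Hoeffding's inequality also gives, with probability at least $1-1/(2K)$,
$$|\bar\psi|+|\overline{\psi^2}-\sigma^2|\le\Lambda/\sqrt K.\tag{16}$$

### A.6 Proof of Theorem 5.1: Bootstrapping by transitions

The claim is trivial unless $K\ge\Lambda d$. On the event (12), identity (9) gives
$$|\hat v_\pi-v_\pi-\bar\psi|\le\Lambda d/K.$$
By (15), the law of $\sqrt N(\hat v_\pi-v_\pi)$ is within Kolmogorov distance $\Lambda d/\sqrt K$ of $\mathcal N(0,\sigma^2)$.

Now condition on data satisfying (12) and (16). Under their empirical distribution, $X$ and $e$ have norms and matrix second moments at most $\Lambda d$. Lemma B.3 gives $\|\bar X^*\|,\|\bar e^*\|\le\Lambda\sqrt{d/K}$ with conditional probability at least $1-1/K$. Identity (9) is algebraic, so it also holds for the resample. It follows that
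$$|\hat v_\pi^*-\hat v_\pi-(\bar\psi^*-\bar\psi)|\le\Lambda d/K.$$

The resampled scores are i.i.d. and bounded by $\kappa H^2$. By (16), their variance is within $\Lambda/\sqrt K$ of $\sigma^2$. The Berry–Esseen theorem therefore puts the conditional law of $\sqrt N(\hat v_\pi^*-\hat v_\pi)$ within $\Lambda d/\sqrt K$ of the same normal law. ∎

### A.7 Proof of Theorem 5.2: Extrapolated FQE

Consider a union of buffers containing $n=jK/B$ episodes. On (12), identity (9) gives
$$\hat v_\pi-v_\pi=\bar\psi+\sum_{p=2}^{2B-1}Z_p+\nu^\top\bar X^{2B-1}(I-\bar X)^{-1}\bar e.$$
The last term has absolute value at most $\Lambda(d/K)^B$. Apply Lemma A.2 and Chebyshev's inequality to each $Z_p$. Outside a further event of probability $\epsilon$, all unions satisfy
$$\Big|\hat v_\pi-v_\pi-\bar\psi-\sum_{i=1}^{B-1}\frac{b_i}{n^i}\Big|\le\Lambda\left[\frac{\sqrt{d/\epsilon}}K+\Big(\frac dK\Big)^B\right],\tag{17}$$
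where the $b_i$ do not depend on the union or on $n$.

Averaging $\bar\psi$ over all unions of $j$ buffers gives the full-sample average. By (1), the weights $c_j$ preserve this term and cancel every $b_i$. This proves the first bound.

For the variance estimate, the stacked fitted weights are $\hat\omega^\top=\nu^\top(I-\bar X)^{-1}U$. Before clipping, the fitted residuals differ from $\varepsilon$ by $-W^\top(I-\bar X)^{-1}\bar e$. On (12), both $\hat\omega-\omega$ and $\hat\varepsilon-\varepsilon$ thus have empirical $L^2$ norm at most $\Lambda\sqrt{d/K}$. Moreover,
$$|\hat\psi-\psi|\le H\sum_h|\hat\omega_h-\omega_h|+\kappa\sum_h|\hat\varepsilon_h-\varepsilon_h|.$$
Combining these bounds with (16) proves the second assertion. ∎

### A.8 Proofs of Corollaries 5.3 and 5.4

In the stated regime, $\Lambda=K^{o(1)}$ and $K^{-8B\ell/H}=K^{-o(1)}$.

Theorems 4.1 and 5.2 give the rate for $B$ buffers in part 1 of Corollary 5.3. With whole episodes, choose a fixed $B$ satisfying $B(1-\gamma)>1/2$, and discard fewer than $B$ episodes if needed. The matching lower bound is the two-point argument in Section A.3, which applies to the complete data. Part 2 follows from Theorem 5.2 and (15), and part 3 follows from Theorem 4.1.

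The positive half of part 4 is Theorem 5.1. For the negative half, carry the expansion (17) for the full sample to an order $B'$ with $B'(1-\gamma)>1/2$. Together with (15), it shows that $\sqrt N(\hat v_\pi-v_\pi)/\sigma$ is uniformly asymptotically standard normal after a deterministic shift. If the bootstrap by transitions were uniformly consistent, its quantiles would give intervals with coverage tending to $0.95$ and length $O_{\mathbb P}(\sigma/\sqrt N)$. For $\gamma>1/2$, this contradicts part 3 with $B=1$.

For Corollary 5.4, put $B=2^b-1$. The uneven buffers are unions of $B$ equal buffers, so Theorem 4.1 applies. Conversely, binary expansion provides a union of the uneven buffers containing $jK/B$ episodes, for each $j=1,\dots,B$. Combine the FQE estimates on these unions with the weights $c_j$. The bias terms in (17) cancel, and the combined linear term has standard deviation at most $C\sigma/\sqrt N$. ∎

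## B Supporting Results

**Lemma B.1 (Two priors).** Suppose two priors on instances induce observation laws within total variation $0.04$. Suppose also that $|v_\pi-v_\pm|\le\epsilon$ with probability at least $0.99$ under the respective priors, where $v_+-v_-=4\epsilon>0$. Then every random interval $I$ computed from the observations satisfies
$$\mathbb P(v_\pi\in I,\ |I|\le\epsilon)\le3/5$$
on some instance in the support of one of the priors.

*Proof.* Let $\mathcal A_\pm$ be the event that $|I|\le\epsilon$ and $I$ meets $[v_\pm-\epsilon,v_\pm+\epsilon]$. These events are disjoint, so $\mathbb P_+(\mathcal A_+)+\mathbb P_-(\mathcal A_-)\le1.04$. Under one of the priors, the displayed probability therefore averages at most $0.52+0.01$. ∎

**Lemma B.2 (Barbour and Hall, 1984).** The total variation distance between $\mathrm{Binomial}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$.

**Lemma B.3 (Matrix Bernstein; Tropp, 2012, Theorem 1.6).** Let $Y_1,\dots,Y_n$ be i.i.d. centered $d_1\times d_2$ matrices satisfying
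$$\|Y_1\|\le R_0,\qquad \|\mathbb EY_1Y_1^\top\|\le s^2,\qquad \|\mathbb EY_1^\top Y_1\|\le s^2.$$
Put $t=\log((d_1+d_2)/\delta)$. With probability at least $1-\delta$,
$$\Big\|\frac1n\sum_{i=1}^nY_i\Big\|\le\sqrt{\frac{2s^2t}n}+\frac{2R_0t}{3n}.$$
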